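# Parity Interlacing and the Cost of Post-processing in Aperiodic Sampled-Data Output Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu, Ferrante and Yoon proposed two regulators for linear plants whose error is sampled at unknown intervals in a window $[T_1,T_2]$. Their pre-processing regulator is designed for the sampled loop. Their post-processing regulator keeps a controller that stabilizes the continuous-time loop and puts a hybrid observer in front of it. We ask whether the second choice gives up any windows. We consider single-input single-output plants that satisfy the standard regulation assumptions and have no zero at the origin, and linear regulators with constant matrices and arbitrary order. The two architectures work on the same windows if and only if the plant has the parity interlacing property. When the property fails, post-processing tolerates exponentially less jitter along a sequence of long sampling periods. If the plant also has at least two poles in the open right half-plane, all real, we find both jitter margins, with exact constants, for long nonresonant periods. For an inverted pendulum, pre-processing works on every window, while post-processing requires $e^{T_2}-e^{T_1}<2$.

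## I. Introduction

Output regulation asks for a feedback that drives an error to zero despite references and disturbances produced by a known exosystem [2]. Under periodic sampling, this can be done with arbitrarily long periods [3]. Basu, Ferrante and Yoon [1] allow the sampling interval to vary in $[T_1,T_2]$ and compare two architectures by design effort. They favor post-processing, because it reuses a *legacy controller* designed in continuous time. The sequel [4] adopts that architecture and describes the two schemes as equivalent for a single input and a single error.

Scalar blocks do commute. However, post-processing also requires the controller to stabilize the loop without the sampler [1, Assumption 4], and the cost of this requirement does not seem to have been studied. The conditions in [1], [4], and in related observer and controller designs [5]–[8], are only sufficient, so they cannot show that an architecture fails. Mirkin [9] redesigns any stabilizing analog controller for irregular sampling, but allows a block at the sensor that reads the output continuously. No such block is available in [1].

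### A. Contribution

For single-input single-output plants under the assumptions of [1], and constant-matrix regulators of any order, we prove the following.

1. On every window, post-processing costs exactly one extra unstable pole for each interval where parity interlacing fails (Theorem 1).
2. Suppose that such intervals exist and that their left endpoints $a_j$ are positive. Along suitable periods $T\to\infty$, post-processing then shrinks the jitter margin by a factor of at least $\exp(T\sum_j a_j-O(\log T))$. This exponent is exact along those periods if there are at least two open right half-plane poles. If these poles are real, we also find the leading constants (Theorem 2).
3. If the plant has no zero at the origin, the architectures are equivalent exactly when parity interlacing holds (Theorem 3).

We use the strong stabilization theorem of Youla, Bongiorno and Lu [10] and the impulsive observer of [5]. The idea of obtaining order-independent conditions from a contractive closed-loop norm comes from switched systems, in particular from Blanchini, Miani and Mesquine [11].

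Sections II and III set up the problem. Section IV reduces it to a question about pole polynomials. Section V quantifies the loss and gives an example, and Section VI concludes.

### B. Notation

Roots are counted with multiplicity. A monic polynomial is *unstable* if all its roots lie in $\operatorname{Re}s\ge0$. The largest unstable factor of a monic polynomial $f$ is $f^u$. The divided difference of $\phi$ at possibly repeated nodes is $\phi[\zeta_1,\dots,\zeta_k]$. We write $a\sim b$ if $a/b\to1$, and $\mathcal T(T,\varepsilon)=[T-\varepsilon,T+\varepsilon]$.

### C. Preliminaries on Hybrid Systems

A *window* is an interval $\mathcal T=[T_1,T_2]$ with $0<T_1\le T_2$. Sampling times satisfy $0\le t_1\le T_2$ and $t_{k+1}-t_k\in\mathcal T$. The pair $(\mathbf A,J)$ denotes the system
$$\dot X=\mathbf AX\quad(t\ne t_k),\qquad X^+=JX\quad(t=t_k).$$
It is *stable on $\mathcal T$* if it is exponentially stable, uniformly over these sampling sequences. This is equivalent to global exponential stability of the timer model used in [1].

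Stability holds if and only if, in some norm and for some $\varrho<1$,
$$\|e^{\mathbf Ah}JX\|\le\varrho\|X\|\qquad\text{for all }X\text{ and all }h\in\mathcal T.\tag{1}$$
The norm can be taken on complex vectors, as $\sup\varrho^{-k}|e^{\mathbf Ah_k}J\cdots e^{\mathbf Ah_1}JX|$ over $k\ge0$ and $h_i\in\mathcal T$ [12]. By (1), stability survives small changes of the matrices, additive inputs act with finite gain, and cascades of stable systems are stable.

## II. Problem Formulation

The plant and the exosystem are
$$\dot x_p=A_px_p+B_pu+E_pw,\qquad e=C_px_p-F_pw,\qquad \dot w=Sw.$$
Here $u$ and $e$ are scalar, the eigenvalues of $S$ lie on the imaginary axis, and only the values $e(t_k)$ are measured. Let $m_S$ be the minimal polynomial of $S$, and set
$$d_p=\det(sI-A_p),\qquad \nu_p=d_p\,C_p(sI-A_p)^{-1}B_p,\qquad d=(d_pm_S)^u.$$

**Assumption 1.** The polynomials $\nu_p$ and $d$ have no common root.

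This combines the stabilizability, detectability and nonresonance assumptions of [1]. It is in force throughout.

### A. Preliminaries on Strong Stabilization

List the distinct roots of $\nu_p$ in $[0,\infty)$ in increasing order and append $\infty$. An interval between consecutive entries is *odd* if it contains an odd number of roots of $d_p$. Denote the odd intervals by
$$(a_1,b_1),\dots,(a_\ell,b_\ell).$$
The plant has the *parity interlacing property* if $\ell=0$. A nonzero, strictly proper, real rational transfer function can be internally stabilized by a stable proper controller if and only if it has this property [10].

## III. Pre-processing and Post-processing Architectures

### A. Controllers

In both architectures, the samples enter a *filter*
$$\dot\xi=\mathsf A\xi,\qquad \xi^+=\mathsf L_1\xi+\mathsf L_2e,\qquad v=\mathsf H\xi,\tag{2}$$
with constant real matrices and any finite dimension. It has a *scalar reset* if $\mathsf L_1=I-\mathsf L_2\mathsf M$ for a row $\mathsf M$ with $\mathsf M\mathsf L_2=1$. In that case, take as coordinates $\theta=\mathsf M\xi$ and a basis $x_c$ of the functionals that annihilate $\mathsf L_2$. The filter becomes
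$$\dot x_c=A_cx_c+B_c\theta,\quad \dot\theta=H\theta+Ex_c,\quad x_c^+=x_c,\quad\theta^+=e,\quad v=C_cx_c+D_c\theta,$$
which is the stabilizer and holding device of [1].

Fix one of two classes: all filters, or filters with a scalar reset. From now on, "filter" means a member of that class. All results hold for either choice.

The filter drives the internal model $\dot z=G_1z+G_2v$ with output $Kz$. Here $\det(sI-G_1)=m_S$, while $G_2$ and $K$ are free.

- In *pre-processing*, $u=Kz$.
- In *post-processing*, $u$ is the output of a proper linear time-invariant stabilizer $\mathcal K$ with input $Kz$. The loop obtained by setting $v=e$ must be Hurwitz.

### B. Hybrid Modeling

Let $(A,B,C)$, with state $x$, be the cascade from $v$ to $e$ when $w=0$. The closed loop is
$$\mathbf A=\begin{bmatrix}A&B\mathsf H\\0&\mathsf A\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\ \mathsf L_2C&\mathsf L_1\end{bmatrix}.\tag{3}$$
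The post-processing requirement is that $A+BC$ be Hurwitz. The observer chosen in [1] is the scalar-reset filter
$$\dot\chi_1=(A+BC)\chi_1+Q\chi_2,\quad \dot\chi_2=W\chi_2,\quad \chi_1^+=\chi_1,\quad\chi_2^+=e-C\chi_1,\quad v=C\chi_1.\tag{4}$$

If (3) is stable, then $(C,A)$ is detectable, because an unobservable motion of $x$ with $\xi=0$ solves (3).

Stability also implies regulation. Indeed, choose $L_0$ with $A-L_0C$ Hurwitz. The internal model principle [2], applied to the cascade with the injection $-L_0e$, gives a steady state $x=X_0w$ on which $e=0$. The injection vanishes there. Hence $(x,\xi)=(X_0w,0)$ solves the forced sampled loop, and deviations from it obey (3).

### C. Problem Statement

Let $\mathcal W_{\rm pre}$ and $\mathcal W_{\rm post}$ be the sets of windows on which some regulator of the given architecture makes (3) stable. Both sets are closed under passing to subwindows. The *jitter margin* $\varepsilon_{\rm pre}(T)$ is the supremum of the $\varepsilon\in[0,T)$ with $\mathcal T(T,\varepsilon)\in\mathcal W_{\rm pre}$, or zero if there are none. Define $\varepsilon_{\rm post}(T)$ likewise.

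**Problem 1.** Determine when $\mathcal W_{\rm pre}=\mathcal W_{\rm post}$, and compare the jitter margins when equality fails.

## IV. Main Results

For an unstable polynomial $f$, let $(C_f,A_f)$ be an observable single-output pair with characteristic polynomial $f$. It is unique up to similarity.

**Definition 1.** Let $f$ be real and unstable.

- A window $\mathcal T$ *carries* $f$ if some filter stabilizes on $\mathcal T$ some single-input single-output triple $(A,B,C)$ with $f\mid\det(sI-A)$.
- The polynomial $f$ *has a gain* on $\mathcal T$ if $(A_f,I-LC_f)$ is stable on $\mathcal T$ for some $L$ with $C_fL=1$.

A window that carries $f$ carries its real monic divisors. The first lemma shows that the choice of triple is irrelevant.

**Lemma 1.** If $\mathcal T$ carries $f$, then every stabilizable and detectable triple $(A,B,C)$ with $\det(sI-A)^u=f$ is stabilized on $\mathcal T$ by a filter.

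*Proof.* Let $(\mathbf A,J)$ be a stable loop (3) around a triple $(A',B',C')$ with $f\mid\det(sI-A')$. By detectability, the restriction of $(C',A')$ to $\ker f(A')$ is observable and has characteristic polynomial $f$.

Split $(A,B,C)$ into an unstable part $(A_u,B_u,C_u)$ and a Hurwitz part $(A_s,B_s,C_s)$. The pair $(C_u,A_u)$ is similar to the restriction above. So there is an injective matrix $\Pi$ with
$$\mathbf A\Pi=\Pi A_u,\qquad J\Pi=\Pi+\mathbf LC_u,\qquad \mathbf L=\operatorname{col}(0,\mathsf L_2).$$
Choose a left inverse $\Pi^\dagger$ and a row $F$ with $A_u+B_uF$ Hurwitz. Use the filter
$$\begin{aligned}\dot{\hat X}&=\mathbf A\hat X+\Pi B_uv,&\hat X^+&=J\hat X-\mathbf L(e-C_s\hat x_s),\\ \dot{\hat x}_s&=A_s\hat x_s+B_sv,&\hat x_s^+&=\hat x_s,\qquad v=F\Pi^\dagger\hat X.\end{aligned}$$
The errors $\tilde x_s=x_s-\hat x_s$ and $\tilde X=\hat X-\Pi x_u$ satisfy
$$\dot{\tilde x}_s=A_s\tilde x_s,\qquad\dot{\tilde X}=\mathbf A\tilde X,\qquad \tilde X^+=J\tilde X-\mathbf LC_s\tilde x_s.$$
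The loop is therefore a stable cascade, in the order $\tilde x_s,\tilde X,x_u,x_s$.

If the original filter has a scalar reset, then $J=I-\mathbf{LM}$, where $\mathbf M=[-C'\ \ \mathsf M]$ and $\mathbf{ML}=1$. The new filter then has a scalar reset, with column $\operatorname{col}(-\mathbf L,0)$ and row $[-\mathbf M\ \ C_s]$. ∎

**Lemma 2.** Suppose that $f$ has a gain on $\mathcal T$. Then each triple in Lemma 1 is stabilized on $\mathcal T$ by a scalar-reset filter of dimension $\dim x$. In particular, $\mathcal T$ carries $f$. If $A+BC$ is Hurwitz, the triple is also stabilized by an observer (4).

*Proof.* Extend $L$ by zero on the Hurwitz part. Then $CL=1$, and $(A,I-LC)$ is a stable cascade. For the first claim, choose $F$ with $A+BF$ Hurwitz and use
$$\dot{\hat x}=(A+BF)\hat x,\qquad \hat x^+=\hat x+L(e-C\hat x),\qquad v=F\hat x.$$
The error $x-\hat x$ obeys $(A,I-LC)$.

For the last claim, take $W<0$ and $Q=(A-WI)L$. Then $\psi=x-\chi_1-L\chi_2$ obeys $(A,I-LC)$, and $\chi_2^+=\chi_2+C\psi$. The loop is a stable cascade in the order $\psi,\chi_2,\chi_1$. ∎

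**Theorem 1.** For every window $\mathcal T$:

1. $\mathcal T\in\mathcal W_{\rm pre}$ if and only if $\mathcal T$ carries $d$.
2. $\mathcal T\in\mathcal W_{\rm post}$ if and only if $\mathcal T$ carries $d(s)\prod_{j=1}^\ell(s-\mu_j)$ for some $\mu_j\in(a_j,b_j)$.

Hence $\mathcal W_{\rm post}\subseteq\mathcal W_{\rm pre}$, with equality under parity interlacing.

*Proof.* Necessity in item 1 is immediate. For sufficiency, choose the internal model with transfer function $1/m_S$. The cascade is stabilizable and detectable by Assumption 1, so Lemma 1 applies.

For necessity in item 2, write the transfer functions of the internal model and the stabilizer as $\nu_{\mathcal G}/m_S$ and $\nu_{\mathcal K}/d_{\mathcal K}$, where $d_{\mathcal K}$ is the characteristic polynomial of $\mathcal K$. Then
$$\det(sI-A-BC)=d_pm_Sd_{\mathcal K}-\nu_p\nu_{\mathcal G}\nu_{\mathcal K}.\tag{5}$$
This polynomial is monic and Hurwitz, so it is positive on $[0,\infty)$. At a nonnegative root of $\nu_p$ we have $m_S>0$, and hence $d_pd_{\mathcal K}>0$. The last inequality also holds near $+\infty$. Since $d_p$ changes sign across $(a_j,b_j)$, the polynomial $d_{\mathcal K}$ has a root $\mu_j$ there. Thus $d\prod(s-\mu_j)$ divides $\det(sI-A)$.

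For sufficiency, consider
$$\frac{\nu_p}{d_pm_S\prod_j(s-\mu_j)}.$$
It has no unstable cancellation, and it has the parity interlacing property. Let $K_0$ be a stable controller that stabilizes it in positive feedback. Take the internal model $1/m_S$ and the stabilizer $\mathcal K=K_0/\prod(s-\mu_j)$. Then $A+BC$ is Hurwitz, so the cascade is stabilizable and detectable. Its unstable polynomial is $d\prod(s-\mu_j)$, and Lemma 1 applies. ∎

## V. Post-processing with an Unstable Stabilizer

It remains to show that the extra poles exclude some window. The designer may choose them after seeing the window, and $b_\ell$ may be infinite. The estimates must therefore be uniform in the $\mu_j$.

### A. Interpolation Based Conditions

Let $f$ have roots $\lambda_1,\dots,\lambda_n$. For a period $T$, define the *nodes* $\zeta_i=e^{-\lambda_iT}$ and the polynomial $\Omega(\zeta)=\prod(\zeta-\zeta_i)$. Call $T$ *regular* if distinct roots have distinct nodes. In that case, define $\phi_\delta$ near each node by
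$$\phi_\delta(e^{-sT})=e^{s\delta}\qquad(s\text{ near }\lambda_i).$$
Its Hermite interpolant is
$$q_\delta(\zeta)=\sum_{k=1}^n\Delta_k\prod_{i<k}(\zeta-\zeta_i),\qquad\Delta_k=\phi_\delta[\zeta_1,\dots,\zeta_k],\tag{6}$$
and $q_\delta(e^{-A_fT})=e^{A_f\delta}$.

For regular $T$, the pair $(C_f,e^{-A_fT})$ is observable. Now consider polynomials $g$ of degree less than $n$, with multiplication by $\zeta$ modulo $\Omega$ and with output $g(0)$. This pair is also observable, because its eigenvectors $\Omega/(\zeta-\zeta_i)$ do not vanish at zero. The two pairs have the same characteristic polynomial, so we identify them. Then
$$e^{A_f(T+\delta)}g=q_\delta\cdot(g/\zeta)\bmod\Omega\qquad\text{whenever }g(0)=0.\tag{7}$$

**Lemma 3.** Let $f$ be a monic, possibly complex, divisor of a polynomial carried by $\mathcal T$, with degree $n\ge2$. Let $T,T+\delta\in\mathcal T$, with $T$ regular for $f$. Then the coefficients of $q_\delta=\sum c_j\zeta^j$ satisfy
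$$|c_{n-1}|\le1+\sum_{j<n-1}|c_j|.\tag{8}$$
If all nodes have modulus at most $r$, then
$$\big(2-(1+r)^n\big)|\Delta_n|\le1+(1+r)^n\sum_{k<n}|\Delta_k|.\tag{9}$$

*Proof.* Take the stable loop from Definition 1. Restrict the norm (1) to the vectors $(x,0)$ with $x\in\ker f(A)$, and identify these with polynomials as above. This subspace is invariant under the flow, and $J$ fixes its elements with $Cx=0$.

By (7) with $\delta=0$, we get $\|1\|\le\|\zeta\|\le\dots\le\|\zeta^{n-1}\|$. By (7) with $g=\zeta$, we get $\|q_\delta\|\le\|\zeta\|$. Therefore
$$|c_{n-1}|\,\|\zeta^{n-1}\|\le\|q_\delta\|+\sum_{j<n-1}|c_j|\,\|\zeta^j\|\le\Big(1+\sum_{j<n-1}|c_j|\Big)\|\zeta^{n-1}\|.$$
This proves (8). By (6), $c_{n-1}=\Delta_n$ and $\sum_j|c_j|\le(1+r)^n\sum_k|\Delta_k|$, which gives (9). ∎

From now on, $f=f_+f_0$ is real. The roots $\lambda_1,\dots,\lambda_m$ of $f_+$, with $m\ge1$, lie in the open right half-plane, and those of $f_0$ lie on the imaginary axis. A sequence $T\to\infty$ is *nonresonant* if the nodes of distinct roots of $f_0$ eventually stay a fixed distance apart. Let $q^+_\delta$ be the interpolant (6) for $f_+$.

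**Lemma 4.** Let $T\to\infty$ be regular and nonresonant, and let $\varepsilon_T\to0$. Suppose that, uniformly for $|\delta|\le\varepsilon_T$,
$$q_\delta^+=1+\vartheta\zeta^{m-1}+o(1)$$
coefficientwise, where $\vartheta=\vartheta(T,\delta)$ is real and $|\vartheta|\le\bar\vartheta<1$. If $m=1$, suppose that $\vartheta=0$. Then $f$ has a gain on $\mathcal T(T,\varepsilon_T)$ for all large $T$.

*Proof.* By passing to subsequences, we may assume that the nodes of $f_0$ converge. Let $\varpi$ be the real polynomial with these limits as roots and with $\varpi(0)=1$. Then $\Omega$ tends to a constant multiple of $\zeta^m\varpi$.

On fixed disjoint discs around the roots of $\varpi$, we have $\phi_\delta\to1$ uniformly. So the interpolant for $f_0$ tends to $1$. Since $\zeta^m$ and $\varpi$ are coprime, the Chinese remainder isomorphisms converge to an isomorphism. Hence
$$q_\delta=1+\vartheta b+o(1),\qquad b=\zeta^{m-1}\varpi.$$

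Choose $\rho\in(0,1)$ with $\bar\vartheta\rho^{-(n-m)/2}<1$. Take the gain $L(\zeta)=\varpi(\rho\zeta)$, which satisfies $L(0)=1$, and put $Rg=(g-g(0)L)/\zeta$. By (7), the map $e^{A_f(T+\delta)}(I-LC_f)$ differs by $o(1)$ from
$$\Gamma_\vartheta g=Rg+\vartheta\,(Rg)(0)\,b.$$

The identity $g/L=g(0)+\zeta Rg/L$ shows that $R$ shifts the Taylor coefficients of $g/L$ by one place. As $L$ has no roots in the closed unit disc, $R$ is Schur. This settles the case $m=1$.

For $m\ge2$, we have $b(0)=0$. So the system $g_{k+1}=Rg_k+bu_k$, $y_k=(Rg_k)(0)$ has transfer function $b/L$ in the delay variable $\zeta$. Since $|1-\rho x|^2\ge\rho|1-x|^2$ for $|x|=1$, its $H_\infty$ norm is at most $\rho^{-(n-m)/2}$. The feedback $u_k=\vartheta y_k$ produces $\Gamma_\vartheta$. By the strict bounded real lemma, all $\Gamma_\vartheta$ with $|\vartheta|\le\bar\vartheta$ are uniform contractions in one Euclidean norm. This property survives the $o(1)$ perturbation. ∎

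### B. Long Sampling Periods

For a list $\Lambda=(\lambda_1,\dots,\lambda_k)$ in the open right half-plane, with $k\ge2$, set
$$r_i=e^{-T\operatorname{Re}\lambda_i},\qquad \mathcal I_\alpha(\Lambda)=\int_0^\infty\frac{x^{-\alpha}\,dx}{\prod_i(x+r_i)},\qquad\mathcal I=\mathcal I_0.$$
The dependence on $T$ is suppressed.

**Lemma 5.** Let $|\alpha|\le1/2$.

(a) If $\alpha\ge0$ and $r_1,\dots,r_{k+1}\le r$, then $\mathcal I_\alpha(\lambda_1,\dots,\lambda_k)\le2r\,\mathcal I_\alpha(\lambda_1,\dots,\lambda_{k+1})$.

(b) For fixed $\Lambda$ and $T\to\infty$,
$$\log\mathcal I(\Lambda)=T\Big(\sum_i\operatorname{Re}\lambda_i-\max_i\operatorname{Re}\lambda_i\Big)+O(\log T).$$

(c) For fixed $\Lambda$, $\mathcal I_\alpha(\Lambda)\sim\mathcal I(\Lambda)$ when $T\to\infty$ and $\alpha T\to0$.

*Proof.* (a) The functions $x^{-\alpha}(x+r)^2/\prod_{i\le k}(x+r_i)$ and $1/(x+r)$ are nonincreasing. Under the probability measure $r(x+r)^{-2}dx$, the second has mean $1/(2r)$. Apply Chebyshev's integral inequality, and then use $1/(x+r)\le1/(x+r_{k+1})$.

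(b) Order the $r_i$ increasingly. Integrating over $[0,r_1]$ gives a lower bound. Replacing $x+r_i$ by $r_i$ for $i\ge3$ gives an upper bound. Together,
$$2^{-k}\le r_2\cdots r_k\,\mathcal I(\Lambda)\le1+\log(r_2/r_1).$$

(c) On $[\prod r_i^2,1]$ we have $x^{-\alpha}\to1$ uniformly. Each of the two remaining ranges contributes at most $2$, while $\mathcal I\to\infty$ by (b). ∎

Put $\alpha=\delta/T$ and $\Theta_k(x)=\prod_{i\le k}(x+\zeta_i)$. For nodes outside $(-\infty,0]$, the principal power satisfies
$$(-1)^{k-1}\,\zeta^{-\alpha}[\zeta_1,\dots,\zeta_k]=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{x^{-\alpha}\,dx}{\Theta_k(x)}\qquad(k\ge2,\ |\alpha|<1).\tag{10}$$
For $0<\alpha<1$, this follows from the Stieltjes representation of $\zeta^{-\alpha}$. The other values follow by analytic continuation in $\alpha$.

Let $\Lambda$ now list the roots of $f_+$. A *shift* of $f$ is obtained by increasing any of its positive real roots, other than $\lambda_1$, by arbitrary nonnegative amounts. Put $r=\max_{i\le m}r_i$. Then $r\to0$, and $r$ also bounds the corresponding nodes of every shift.

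**Proposition 1.** Let $\Lambda$ be real, let $m\ge2$, and let $T\to\infty$ be nonresonant. Set $\varepsilon_T=\kappa T/\mathcal I(\Lambda)$ with $\kappa>0$ fixed. For all large $T$:

1. if $\kappa<1$, then $f$ has a gain on $\mathcal T(T,\varepsilon_T)$;
2. if $\kappa>1$, then $\mathcal T(T,\varepsilon_T)$ carries no shift of $f$.

*Proof.* By Lemma 5(b), $\varepsilon_T\to0$. Near the node of a real root, $\phi_\delta=\zeta^{-\alpha}$. Also, $\Delta_1=e^{\lambda_1\delta}\to1$.

Let $\kappa<1$ and $|\delta|\le\varepsilon_T$. By (10) and Lemma 5, $|\Delta_m|\le\kappa+o(1)$, and $\Delta_k\to0$ for $1<k<m$. Thus $q_\delta^+=1+\Delta_m\zeta^{m-1}+o(1)$, and Lemma 4 applies.

Let $\kappa>1$, and suppose that some shift is carried. Use the base period $T-\varepsilon_T$ and $\delta=2\varepsilon_T$. This changes the numbers $r_i$ of $f$, and hence $\mathcal I(\Lambda)$, by factors $1+o(1)$. For the shift, (10) and Lemma 5(a) give $|\Delta_k|\le2r|\Delta_{k+1}|$ for $1<k<m$. Hence (9) yields $|\Delta_m|\le2+o(1)$, uniformly over shifts.

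On the other hand, shifting can only increase the integral in (10). By Lemma 5(c), $|\Delta_m|\ge2\kappa-o(1)$. This is a contradiction for large $T$. ∎

With nonreal roots, $\Delta_m$ has further terms, and a well-placed controller pole might make the sum vanish. We prevent this by choosing periods just short of a resonance.

Among the nonreal roots of $f_+$, let $\lambda_*=\sigma_*+i\omega_*$ have the largest real part and, subject to that, the largest imaginary part. Call a sequence $T\to\infty$ *$\eta$-tuned* if
$$e^{iT\operatorname{Im}\lambda}\to e^{i(\pi-\eta)\operatorname{Im}\lambda/\omega_*}\qquad\text{for every root }\lambda\text{ of }f.$$
Such sequences exist by Dirichlet's simultaneous approximation theorem.

**Proposition 2.** Suppose that $f_+$ has a nonreal root. Let $\eta>0$ be sufficiently small and outside a countable set, and let $T\to\infty$ be $\eta$-tuned. There are a constant $c>0$ and numbers $N_T\in[\mathcal I(\Lambda)/T,\,2\mathcal I(\Lambda)]$ such that, for all large $T$:

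1. $f$ has a gain on $\mathcal T(T,c/N_T)$;
2. $\mathcal T(T,2^{m-1}/N_T)$ carries no shift of $f$.

*Proof.* Exclude countably many $\eta$, so that distinct elements of $\{0\}\cup\{\operatorname{Im}\lambda:f(\lambda)=0\}$ have distinct limiting phases. By conjugate symmetry, none of these phases is $-1$. The sequence is then nonresonant, and it is eventually regular for $f$ and all its shifts.

*Step 1: decomposition.* The estimates in this step are uniform over shifts, for $\delta\to0$.

For a nonreal root $\lambda$ of $f_+$, put $r_\lambda=|e^{-\lambda T}|$. Take a disc of radius $c_\eta r_\lambda$ around its node, with $c_\eta>0$ small. On this disc, $\phi_\delta=e^{2\pi ij\alpha}\zeta^{-\alpha}$, where the integer $j$ satisfies $|2\pi j-T\operatorname{Im}\lambda|<\pi$. Hence
$$\phi_\delta-\zeta^{-\alpha}=\delta\,\big(i\operatorname{Im}\lambda+o(1)\big).$$
Use (10) and the contour formula for divided differences, with $x=-\zeta$. For $2\le k\le m$,
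$$(-1)^{k-1}\Delta_k=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{x^{-\alpha}dx}{\Theta_k(x)}+\sum_\lambda\frac{\delta}{2\pi i}\oint\frac{i\operatorname{Im}\lambda+o(1)}{\Theta_k(x)}\,dx.\tag{11}$$
The sum is over the distinct nonreal roots among $\lambda_1,\dots,\lambda_k$, and the contours are the circles $|x+e^{-\lambda T}|=c_\eta r_\lambda$.

Every other node either has a different limiting phase, or has a modulus whose ratio to $r_\lambda$ tends to $0$ or $\infty$. So on the contour, each $|x+\zeta_i|$ is at least a constant times $r_\lambda+r_i$. The term for $\lambda$ is therefore $O(|\delta|\beta_k(r_\lambda))$, where
$$\beta_k(x)=\frac{x}{\prod_{i\le k}(x+r_i)}.$$

Set $r_*=e^{-\sigma_*T}$ and $\beta=\beta_m(r_*)$. At least two of the $r_i$ equal $r_*$, and $r_*\le r_\lambda\le r$. Hence
$$\beta_m(r_\lambda)\le4\frac{r_*}{r_\lambda}\beta,\qquad\beta_k(r_\lambda)\le2r\,\beta_m(r_\lambda)\quad(k<m).\tag{12}$$
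Define $N_T=\mathcal I(\Lambda)/T+\beta$, computed for $f$ itself. Integration over $[0,r_*]$ shows that $\beta\le\mathcal I(\Lambda)$, so $N_T$ lies in the stated range.

*Step 2: existence of a gain.* The limiting phases differ from $-1$, so $|x+\zeta_i|$ is comparable to $x+r_i$ for $x\ge0$. By (11), (12) and Lemma 5,
$$\Delta_m=O(|\delta|N_T),\qquad\Delta_k=O(r|\delta|N_T)\quad(1<k<m).$$
The number $\Delta_m$ is real, since $q_\delta^+$ is real. For small $c$ and $|\delta|\le c/N_T$, Lemma 4 applies with $\vartheta=\Delta_m$.

*Step 3: absence of cancellation.* Consider (11) for any shift, with $k=m$ and $\delta>0$. Since $0<\Theta_m(x)\le\prod(x+r_i)$ for $x\ge0$, the first term is at least $(1-o(1))\,\delta\,\mathcal I(\Lambda)/T$. By (12), the roots with $\operatorname{Re}\lambda<\sigma_*$ and all the $o(1)$ numerators contribute $o(\delta\beta)$.

In the remaining contour integrals, substitute $x=r_*y$. Then
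$$\frac{dx}{\Theta_m(x)}=\beta\,\Phi(y)\,dy,\qquad\Phi(y)=\prod_i\frac{r_*+r_i}{r_*y+\zeta_i}.$$

Each root $\sigma_*+i\omega$ with $0<|\omega|<\omega_*$ gives a pole of $\Phi$ near $-e^{-i\pi\omega/\omega_*}$. These points are distinct and differ from $\pm1$. On small circles of fixed radius around them, $\Phi$ is bounded independently of $\eta$ and of the shift, once $T$ is large. These roots therefore contribute at most $C_0\delta\beta$ in modulus, with $C_0$ independent of $\eta$.

Let $n_*$ be the multiplicity of $\lambda_*$. The roots $\lambda_*$ and $\bar\lambda_*$ give poles at $e^{i\eta_T}$ and $e^{-i\eta_T}$, respectively, where $\eta_T\to\eta$. Write
$$\Phi(y)=\frac{\Psi(y)}{\big[(y-e^{i\eta_T})(y-e^{-i\eta_T})\big]^{n_*}}.$$
On a fixed disc around $1$, the function $\Psi$ is analytic and bounded, again independently of $\eta$ and of the shift. Moreover $\Psi(1)\ge1$, because each real node contributes the factor $1$ and each conjugate pair contributes a factor of at least $1$. After the substitution $y=1+\eta t$, the residue theorem shows that $\lambda_*$ and $\bar\lambda_*$ together contribute
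$$\delta\beta\,\eta^{1-2n_*}\left(\frac{\omega_*\Psi(1)}{\pi}\int_{\mathbb R}\frac{dt}{(1+t^2)^{n_*}}+O(\eta)\right)+o(\delta\beta).$$
For small fixed $\eta$ and large $T$, this exceeds $(C_0+2)\delta\beta$. Shifting can only increase $\beta$. Hence, uniformly over shifts,
$$|\Delta_m|\ge(1-o(1))\,\delta N_T.\tag{13}$$

*Step 4: conclusion.* Put $\varepsilon_T=2^{m-1}/N_T$, and suppose that $\mathcal T(T,\varepsilon_T)$ carries a shift. Use $\delta=2\varepsilon_T$ and the base periods $T-\varepsilon_T$. These periods are again $\eta$-tuned, and they change $N_T$ by a factor $1+o(1)$.

Apply (9) to each initial segment of the roots. Since $\Delta_1\to1$, induction gives $|\Delta_k|\le2^{k-1}+o(1)$. But (13) gives $|\Delta_m|\ge2^m-o(1)$, a contradiction. ∎

### C. Comparison of the Architectures

Let $\Lambda_p$ list the roots of $d_p$ in the open right half-plane. Nonresonance of periods refers to the roots of $d$ on the imaginary axis.

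**Theorem 2.** Suppose that $\nu_p(0)\ne0$ and that parity interlacing fails.

1. Let $\Lambda_p$ be real. Along every nonresonant sequence $T\to\infty$,
$$\varepsilon_{\rm post}(T)\sim\frac{T}{\mathcal I(\Lambda_p,a_1,\dots,a_\ell)}.$$
Along the same sequences, $\varepsilon_{\rm pre}(T)\sim T/\mathcal I(\Lambda_p)$ if $|\Lambda_p|\ge2$, and $\liminf\varepsilon_{\rm pre}(T)>0$ if $|\Lambda_p|=1$.

2. For arbitrary $\Lambda_p$, there is a sequence $T\to\infty$ along which $\varepsilon_{\rm pre}(T)>0$ and
$$\frac{\varepsilon_{\rm post}(T)}{\varepsilon_{\rm pre}(T)}\le\exp\Big(-T\sum_{j=1}^\ell a_j+O(\log T)\Big),$$
with equality if $|\Lambda_p|\ge2$.

*Proof.* All $a_j$ are positive. Set $f=d\prod(s-a_j)$, and let $\lambda_1$ be a pole of the plant. By Theorem 1, each window in $\mathcal W_{\rm post}$ carries a shift of $f$.

Conversely, suppose that $f$ has a gain on a window. Take $(C_f,A_f)$ in companion form. The same gain still works when each $a_j$ is increased slightly. By Lemma 2 and Theorem 1, the window lies in $\mathcal W_{\rm post}$.

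The two asymptotic formulas in item 1 now follow from Proposition 1, applied to $f$ and to $d$. If $|\Lambda_p|=1$, then $q_\delta^+=e^{\lambda_1\delta}$ for $d$. Lemma 4 then applies along every subsequence and for every $\varepsilon_T\to0$, which gives $\liminf\varepsilon_{\rm pre}>0$.

Each odd interval contains a plant pole larger than $a_j$. Appending the $a_j$ therefore leaves the largest real part unchanged. For real $\Lambda_p$, item 2 follows from item 1 and Lemma 5(b).

Otherwise, $d$ and $f$ have the same nonreal roots, so one $\eta$ and one tuned sequence serve both in Proposition 2. Each margin is then comparable to the corresponding $1/N_T$, and Lemma 5(b) again gives item 2. ∎

**Theorem 3.** Suppose that $\nu_p(0)\ne0$. Then $\mathcal W_{\rm post}=\mathcal W_{\rm pre}$ if and only if the plant has the parity interlacing property.

*Proof.* Sufficiency is part of Theorem 1. If the property fails, Theorem 2 gives a period $T$ with $\varepsilon_{\rm post}(T)<\varepsilon_{\rm pre}(T)$. ∎

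By Assumption 1, the condition $\nu_p(0)\ne0$ is automatic when the exosystem generates constants.

All lower bounds on the margins come from gains. By Lemma 2, they are attained with the holding device of [1] and with its observer (4), although the order of the stabilizer $\mathcal K$ may be large. The upper bounds hold for every filter (2).

### D. Illustrative Example

Consider an inverted pendulum on a cart, with force as input and cart position as output. Let the pendulum mass be three times the cart mass. In normalized units,
$$\frac{\nu_p}{d_p}=\frac{s^2-1}{s^2(s^2-4)}.$$
Take constant references, so that $S=0$. Then $d=s^3(s-2)$, and $(1,\infty)$ is the only odd interval.

*Pre-processing works on every window.* For $f=s(s-2)$, take
$$A_f=\operatorname{diag}(2,0),\qquad C_f=[1\ \ 1],\qquad L=\operatorname{col}(1+e^{-2T_2},\,-e^{-2T_2}).$$
After a jump, the state lies on the line $\ker C_f$. A flow of length $h$ followed by a jump multiplies it by $1-e^{-2T_2}(e^{2h}-1)\in(0,1)$. So $f$ has a gain.

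Next, suppose that $f(0)=0$ and that $f$ has a gain $L$. We show that $sf$ has a gain on the same window. Choose a row $c$ and a column $b$ with $cA_f=0$ and $cb=1$, and consider
$$\dot x=A_fx+by,\quad\dot y=0,\quad x^+=x-LC_fx,\quad y^+=y-\gamma cLC_fx.$$
The variable $\psi=y-\gamma cx$ does not jump, and
$$\dot x=(A_f+\gamma bc)x+b\psi,\qquad\dot\psi=-\gamma\psi-\gamma^2cx.$$
As $\gamma\downarrow0$, the input-to-state gain from $\psi$ to $x$ stays bounded, while that from $x$ to $\psi$ is $O(\gamma)$. The small-gain theorem gives stability for small $\gamma$. Stability forces observability from $C_fx$, and the flow has characteristic polynomial $sf$. So $sf$ has a gain.

Two such steps give a gain for $d$. By Lemma 2, a scalar-reset filter with five states suffices for any given window.

*Post-processing does not.* By Theorem 1, the window must carry $(s-2)(s-\mu)$ for some $\mu>1$. Apply (8) with $T=T_1$ and $\delta=T_2-T_1$.

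The interpolant $q_\delta=c_0+c_1\zeta$ is a chord of the convex nonincreasing function $\zeta^{-\alpha}$, or a tangent if $\mu=2$. Thus $c_0>0\ge c_1$, and (8) says that $q_\delta(1)\ge-1$. By convexity, lowering $\mu$ to $1$ can only increase $q_\delta(1)$. At $\mu=1$,
$$q_\delta(1)=e^{T_2-T_1}\big(1+e^{T_1}-e^{T_2}\big).$$
Every post-processing regulator therefore requires
$$e^{T_2}-e^{T_1}\le1+e^{T_1-T_2},\qquad\text{and so}\qquad e^{T_2}-e^{T_1}<2.$$
For $T_1=0.1$, the first inequality forces $T_2<0.94$. The bound is asymptotically sharp, since Theorem 2 gives $\varepsilon_{\rm post}(T)\sim e^{-T}$.

**Remark 1.** The loss disappears if the added device may also read the control $u$. Take any legacy controller that makes (5) Hurwitz. Let $y=(m_S/h)u$, where $h$ is Hurwitz and has the same degree as $m_S$. Washout filters of this kind are used in [3].

The transfer function from $v$ to $y$ is $\nu_{\mathcal G}\nu_{\mathcal K}/(h\,d_{\mathcal K})$, and it has no unstable cancellation by (5). Stabilize it by $v=v'+F(s)y$, perturbing $F$ if necessary so that its poles avoid the roots of $d$. The system from $v'$ to $e$ is then stabilizable and detectable, with unstable polynomial $d$. By Lemma 1, it can be stabilized on every window in $\mathcal W_{\rm pre}$. Regulation is preserved because $y=0$ in steady state.

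## VI. Conclusion

For single-input single-output plants that satisfy Assumption 1 and have no zero at the origin, the post-processing architecture of [1] gives up no sampling windows exactly when the plant has the parity interlacing property. Otherwise, every legacy stabilizer has unstable real poles, and the observer must deal with them through the samples. We determined the resulting loss along suitable long periods, and showed that access to the control signal removes it.

The impossibility results concern linear regulators with constant matrices. They do not cover time-varying observers such as that of [13]. The converse for plants with a zero at the origin, and the comparison for multivariable plants, are not settled here.
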